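# Following the Policy Gradient without Messages: An Exact Condition and the Optimal Rate for Finite Networks with a Shared Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a protocol by which the components of a finite ergodic network follow the gradient flow of their average reward without exchanging messages. Each component sees only its own observations and rewards. The components share a clock, a random seed and a few bounds on their local policies, but know nothing about the dynamics. Information travels in the randomization of actions, whose law remains exactly the one that the policies prescribe.

The protocol works whenever each component can be influenced by every component whose stationary observations depend on its parameter. This condition is also necessary for any protocol that must handle all private rewards. If the gradient is Lipschitz, the error over a bounded interval of the flow is $O(\sqrt\epsilon)$ at step size $\epsilon$. Even a central controller that sees all actions and rewards cannot guarantee a better order. The guarantee is asymptotic in $\epsilon$, and the protocol is not computationally efficient.

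## 1 Introduction

This paper is motivated by a question about networks of devices that tune their own control policies: how much must the devices say to one another in order to improve their joint performance? Moallemi and Van Roy [13] showed that one real number per contact is enough. Their main theorem assumes a connected communication graph and bounded iterates. It states that, as the step size tends to zero, the parameters converge weakly along subsequences to a solution of an ordinary differential equation (ODE). The vector field is a biased gradient, whose bias vanishes in a further limit of two discount factors. No rate is given.

We strengthen both the hypothesis and the conclusion of that theorem.

1. **No messages are needed.** We replace the communication graph by a condition on how the components affect one another. The condition is necessary and sufficient (Theorem 1). It holds whenever a connected graph carries one bit per contact. In a slotted version of the sensor network of [13], it holds with no protocol traffic at all.
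2. **The limit is the exact gradient flow.** Convergence on bounded intervals requires no assumption that the iterates are bounded (Theorem 2).
3. **The rate is optimal.** For a Lipschitz gradient the error is $O(\sqrt\epsilon)$, with no logarithmic factor. The protocol does not know the number of states, the mixing time, or who affects whom. A matching lower bound holds for a central controller (Theorem 3).

These gains have a price. We use shared randomness and a few common constants, which [13] does not need. We also give up the simplicity and scalability of that protocol. Our results determine what information a network needs, and leave open how cheaply it can be processed.

## 2 A General Formulation

There are $n$ components. At step $k=1,2,\dots$ the system enters a state $w(k)$. Component $i$ observes $o_i(w(k))$ and takes an action $a_i(k)$ according to a policy $\pi^i_{\theta_i}$. Write $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^N$. For fixed $\theta$, the pair $x=(w,a)$ is a Markov chain on a finite set $X$ with kernel

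$$P_\theta(x',x)=P(x',w)\prod_{i=1}^n\pi^i_{\theta_i}(a_i\mid o_i(w)).\tag{1}$$

After acting, component $i$ sees its *view* $y_i(k)=y_i(x(k))$. The view determines its observation, its action, and its reward $r_i(k)=r_i(y_i(k))\in[0,1]$. Each view takes at most $M$ values, where $M\ge2$.

This includes the model of [13], up to scaling of rewards. An action that is held between events is represented by storing it in $w$ and using a degenerate policy. A reward that depends on all of $(w,a)$ is made part of the view.

**Assumption 1.** For every $\theta$, the kernel $P_\theta$ is irreducible and aperiodic on $X$.

**Assumption 2.** The policies are continuously differentiable, and $\|\nabla\pi^i_{\theta_i}(a\mid o)\|\le L\,\pi^i_{\theta_i}(a\mid o)$ for a constant $L$.

These are the ergodicity and smoothness conditions used in [13]. By Assumption 2 and Grönwall's inequality, the set of actions with positive probability at an observation does not depend on $\theta$. We call these actions *feasible*.

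Let $\mu_\theta$ be the stationary law, let $\lambda_j(\theta)$ be the stationary mean of $r_j$, and let $\lambda=\frac1n\sum_j\lambda_j$. These are continuously differentiable in $\theta$. Our goal is to follow

$$\dot{\bar\theta}(t)=\nabla\lambda(\bar\theta(t)),\qquad\bar\theta(0)=\theta^0.\tag{2}$$

Every solution satisfies $\int_0^t\|\dot{\bar\theta}\|^2=\lambda(\bar\theta(t))-\lambda(\theta^0)\le1$, so

$$\|\bar\theta(t)-\theta^0\|\le\sqrt t.\tag{3}$$

In particular, solutions exist for all time. If $\theta(k)$ is the parameter in use at step $k$, set $\theta^\epsilon(t)=\theta(\lfloor t/\epsilon\rfloor+1)$. The *tracking error* is

$$e_T=\min\Big\{1,\ \inf_{\bar\theta}\sup_{t\le T}\|\theta^\epsilon(t)-\bar\theta(t)\|\Big\},$$

where the infimum is over solutions of (2).

The protocol of [13] decentralizes the discounted eligibility trace of Baxter and Bartlett [2]. The effect of the trace's bias has since been bounded asymptotically [15] and in finite time [8]. There are also convergence theorems and finite-time stationarity bounds for consensus methods [5, 16, 17], and for localized actor-critic methods up to approximation errors [18]. In these decentralized methods, components exchange messages or read their neighbors' data.

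The closest results on learning without messages concern repeated static games. Marden, Young and Pao [11] show that welfare-maximizing actions are stochastically stable under a payoff-based rule, given an interdependence condition. Menon and Baras [12] combine an interaction graph with one-bit links. Our condition plays the same role for hidden Markov dynamics. Signalling through actions also appears in decentralized control [9], multiplayer bandits [3] and Markov decision processes [14]. We know of no earlier necessary and sufficient condition for following (2), nor of an optimal rate for doing so without messages.

## 3 A General Framework for Protocols

At each step, fresh random variables are drawn, independently of the past and of the new state. One is public, and each component also has a private one. The public variables model a shared seed and carry no information about the network.

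In a *protocol*, component $i$ computes $\theta_i(k)$ from the views and random variables that it saw before step $k$. It then computes a feasible action from these data, its current observation and its fresh variables. Its rule may depend on $r_i$, but not on the other reward functions.

We require that averaging over the fresh variables always gives the actions the product law in (1). Thus, with $\mathcal F_k$ the complete history through step $k$,

$$\Pr\{x(k)=x\mid\mathcal F_{k-1}\}=P_{\theta(k)}(x(k-1),x).\tag{4}$$

The network never departs from its current policy, either to explore or to signal.

A *pure strategy* of component $i$ assigns a feasible action to each local history $(y_i(1),\dots,y_i(k-1),o_i(w(k)))$. For $j\ne i$, write $j\to i$ if two pure strategy profiles, differing only at $j$, give different laws to $(y_i(1),\dots,y_i(k))$ for some $k$ and some initial law of the form $\mu_\theta$. Let

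$$R_i=\{i\}\cup\{j:j\to i\}.$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) There are $\ell_0$ and $\kappa>0$ with this property. If $j\to i$, then for every initial law and every $\ell\ge\ell_0$, there are two pure profiles, differing only at $j$, under which the laws of $(y_i(1),\dots,y_i(\ell))$ are at total variation distance at least $\kappa$.*

*(b) If $j\to l$, $l\to i$ and $j\ne i$, then $j\to i$.*

**Assumption 3.** If the law of $y_j$ under $\mu_\theta$ depends on $\theta_i$, then $j\in R_i$.

Call a network *trackable* if, for every $\theta^0$ and $T$, there are protocols indexed by $\epsilon$ such that $e_T\to0$ in probability for all reward functions and all initial laws.

**Theorem 1.** *Under Assumptions 1 and 2, a network is trackable if and only if Assumption 3 holds. Necessity holds even for protocols that know the dynamics.*

All proofs not given in the text are in the appendix.

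The communication model of [13] is a special case. There, each state activates some links, and the links that are ever active form a connected graph. Give each component an extra action, a fair bit, and store it in the next state. When a link is active, let each endpoint observe the other's identity and stored bit. This preserves Assumptions 1 and 2 and leaves $\lambda$ unchanged. The strategies "always send 0" and "always send 1" show that $j\to i$ across every link. By Lemma 1(b), every $R_i$ is the whole network, so Assumption 3 holds.

## 4 Example: A Sensor Network

We use a slotted version of the example in [13], without its forced-sleep constraint.

### 4.1 System Description

Each sensor has a buffer of size $\bar q\ge1$ and a nonempty set of downstream neighbors, which are closer to a base station. In each slot it sleeps, transmits if its queue is nonempty, or listens if its queue is not full.

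A transmitting sensor offers a packet to a uniformly chosen listening downstream neighbor, if there is one. A listening sensor accepts one of its offers, chosen uniformly. The base station always listens and accepts all offers. Each sensor then independently generates a packet with a probability in $(0,1)$, and drops it if its buffer is full.

A sensor observes its queue length, whether it just dropped a packet, and its partner in any transfer just completed.

### 4.2 Control Policies and Objective

Each sensor uses a softmax policy over its permitted actions. With queue length $q_i$, drop indicator $D_i$ and weight $\xi>0$, its reward is $1-(q_i+\xi D_i)/(\bar q+\xi)$.

From any state, the network can drain and reach the empty, idle state, which has a self-loop. Assumptions 1 and 2 therefore hold on the set of pairs reachable from that state.

## 5 Distributed Optimization Protocol

Fix $\theta^0$ and $T$. Let $\Theta$ be a closed convex set containing the ball of radius $\sqrt T+1$ about $\theta^0$. Let $p\in(0,1/2]$ be a lower bound on the probabilities of feasible actions over $\Theta$. Such a $p$ exists if $\Theta$ is compact, and it depends only on the policies. A component needs its own index, policy family and initial parameter, and the numbers $n,M,p,\epsilon$.

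For small $\epsilon$, set

$$H=\lceil\epsilon^{-1/2}\rceil,\qquad\gamma=3\epsilon H,\qquad J=\lceil\epsilon^{-1/8}\rceil,\qquad\ell=\lceil\ln\ln\ln(1/\epsilon)\rceil.$$

Time is divided into epochs $m=0,1,\dots$ of $3H$ steps. The parameter equals $\vartheta_m$ throughout epoch $m$, and $\vartheta_0=\theta^0$. The first $2H$ steps are used for measurement and the last $H$ for signalling.

**Prompts.** Code observations by elements of $[M]=\{1,\dots,M\}$. For each observation, a component fixes a map from the *labels* $[M]$ onto its feasible actions. It splits each action's probability equally among that action's labels. Its policy then becomes an $M\times M$ stochastic matrix $\rho^i_{\theta_i}$, with unused rows taken to be uniform. For $\theta\in\Theta$, this matrix lies in the set $\mathcal T$ of stochastic matrices with entries at least $p/M$.

In a *prompted step*, each component has a fresh public flag, raised with probability $p$, and a fresh public table of independent uniform labels. Flags and tables are independent across components. If its flag is raised, the component plays a label from its table. Otherwise it privately draws a label $b$ with probability

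$$\frac{\rho^i_{\theta_i}(b\mid o)-p/M}{1-p}.$$

Equation (4) holds as long as the table entry to be read is chosen without looking at the fresh variables. A component whose matrix is outside $\mathcal T$ ignores the prompts, samples its policy privately, and stops updating.

Using a shared seed to select deterministic rules follows [6]. Hiding information without changing the law of the carrier is the principle of secure steganography [4].

**Measurement.** All $2H$ steps are prompted, and tables are indexed by the current observation. Let $\Sigma$ be the set of joint tables, so that $|\Sigma|=M^{nM}$. Let $z(t)$ be the joint table at step $t$ if all flags are raised, and a blank symbol otherwise. Each $\sigma\in\Sigma$ occurs with probability $\alpha=p^n/|\Sigma|$.

The first $H$ steps of an epoch are its *starting times*. For each word $u\in\Sigma^d$ with $0\le d\le\ell$, component $j$ maintains

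$$\hat f_j(u)=\frac1{k_m}\sum_t\alpha^{-d}\,\mathbf 1\{(z(t+1),\dots,z(t+d))=u\}\,r_j(t+d).\tag{5}$$

The sum is over the $k_m$ starting times since the statistics were last cleared. They are cleared every $Q=\lceil1/\gamma\rceil$ epochs, so $k_m=H(1+(m\bmod Q))$.

The *report* of component $j$ consists of $\hat f_j$ and its matrix $\rho^j$, rounded to multiples of $\epsilon$. It is encoded in a fixed number $\epsilon^{-o(1)}$ of bits.

**Signalling.** The components take turns sending their reports. Each bit is allotted two slots, and the sender is *active* only in the slot indexed by that bit's value. A slot consists of $J$ trials.

A trial begins with $\lceil\ln^2(1/\epsilon)\rceil$ steps of private sampling, followed by $\ell$ prompted steps. In the prompted steps, tables are indexed by the local history since the first of those steps. The sender has two tables at each step, marked $+$ and $-$. Each trial also has an independent public fair sign $S$. An active sender reads the tables marked $S$, and an inactive sender reads those marked $+$.

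Every other component $i$ forms a record $Z$ of the trial. It consists of all flags and tables, together with its own $\ell$ views. The slot *fires* at $i$ if, for some value $v$,

$$\Big|\sum_{\text{trials in the slot}}S\,\mathbf 1\{Z=v\}\Big|\ge J^{2/3}.\tag{6}$$

Component $i$ accepts a report if exactly one slot fires for every bit. It also accepts its own report. The whole schedule takes $\epsilon^{-1/8-o(1)}\le H$ steps. Any remaining steps use private sampling.

**Update.** For a stochastic matrix $B$, let $\delta(B)$ be the largest total variation distance between two of its rows. An *automaton* $A$ consists of an initial law $\nu$, stochastic matrices $(B_\sigma)_{\sigma\in\Sigma}$, and a reward vector $g$ with entries in $[0,1]$. Let $\mathcal A_s$ be the class of automata with at most $s$ states and with $\delta(\bar B^s)\le1/2$, where $\bar B=|\Sigma|^{-1}\sum_\sigma B_\sigma$. These classes increase with $s$. Define

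$$f_A(\sigma_1\cdots\sigma_d)=\nu B_{\sigma_1}\cdots B_{\sigma_d}g,\qquad\|f\|_*=\max_{|u|\le\ell}2^{-|u|^2}|f(u)|.$$

For $\rho\in\mathcal T^n$, put $\rho(\sigma)=\prod_{l,o}\rho^l(\sigma_l(o)\mid o)$. Let $V_A(\rho)$ be the stationary mean of $g$ under $B_\rho=\sum_\sigma\rho(\sigma)B_\sigma$.

Component $i$ adds the statistics in its accepted reports and divides by $n$, obtaining $\hat f$. It chooses $\hat s\le\ell/2$ and $\hat A\in\mathcal A_{\hat s}$ to minimize

$$\|\hat f-f_A\|_*+2^{s^3}/\sqrt{k_m}.\tag{7}$$

A minimizer exists by compactness. For each $l\ne i$, it takes $\hat\rho^l$ to be the reported matrix projected onto $\mathcal T$, or the uniform matrix if it accepted no report from $l$. It then sets

$$\vartheta_{m+1,i}=\vartheta_{m,i}+\gamma\chi_{m,i},\qquad\chi_{m,i}=\nabla_{\theta_i}V_{\hat A}(\rho^i_{\theta_i},\hat\rho^{-i})\Big|_{\theta_i=\vartheta_{m,i}}.\tag{8}$$

Describing a hidden system by the outcomes of short action sequences is the idea behind predictive state representations [10], and (7) is a complexity-penalized fit in the spirit of [1]. What we need beyond these ideas is a Lipschitz bound from short words to long-run gradients that requires no rank condition. This is Lemma 3.

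Let $P_\sigma$ be the kernel on $X$ when every component obeys the joint table $\sigma$. The average of these kernels has the same support as $P_\theta$. Hence the network itself, with any initial law and reward vector, belongs to some class $\mathcal A_{s_*}$.

**Theorem 2.** *Under Assumptions 1–3, the protocol has the following properties for all reward functions and initial laws.*

*(a) As $\epsilon\to0$, $e_T\to0$ in probability.*

*(b) If $\nabla\lambda$ is $K$-Lipschitz on $\Theta$, then for $\epsilon\le\epsilon_0$,*

$$(\mathbb E\,e_T^2)^{1/2}\le C(1+T)e^{KT}\sqrt\epsilon.$$

*Here $C$ depends only on $n,N,M,p,L,s_*$. The threshold $\epsilon_0$ also depends on $\ell_0$ and $\kappa$.*

*(c) Suppose the iterates remain in $\Theta$ and $\nabla\lambda$ is uniformly continuous there. Then, for all $T'\ge1$,*

$$\frac1{T'}\int_0^{T'}\mathbb E\|\nabla\lambda(\theta^\epsilon(t))\|^2\,dt\le\frac2{T'}+b(\epsilon),$$

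*where $b(\epsilon)\to0$ does not depend on $T'$. If $\nabla\lambda$ is Lipschitz on $\Theta$, then $b(\epsilon)=O(\epsilon\ln(1/\epsilon))$.*

Part (b) applies whenever the policies are twice continuously differentiable and $\Theta$ is the ball. Part (c) is the counterpart of the occupation-time statement in [13]. The strength of the influence between components affects the threshold $\epsilon_0$, but not the constant $C$.

The lower bound uses a single component, which sees every action and reward. Communication therefore cannot overcome it.

**Theorem 3.** *Let $\epsilon$ be below an absolute constant, and let $d$ be an integer with $1\le d\le\frac14\log_2(1/\epsilon)$. There are two networks satisfying Assumptions 1–3 with*

$$n=N=L=K=1,\quad M=4,\quad p=\tfrac14,\quad|X|\le2^{d+3},\quad\delta(P_\theta)\le\tfrac12\ \text{ for all }\theta,$$

*such that every protocol, started at $\theta^0=0$ and a fixed initial state, has $\Pr\{e_1\ge\sqrt{\epsilon d}/192\}\ge1/4$ on at least one of them.*

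Taking $d=1$ shows that the order $\sqrt\epsilon$ is optimal. Taking $d$ as large as allowed shows that $C$ must depend on the number of states. A guarantee that depends on the dynamics only through the mixing time must lose a factor of order $\sqrt{\log(1/\epsilon)}$.

### 5.1 Relation to the Example

Delete the base station, and call the connected components of the remaining undirected forwarding graph *clusters*. Different clusters evolve independently. So the stationary law of $y_j$ depends only on parameters in the cluster of $j$.

Suppose sensor $u$ can forward to sensor $v$. With positive stationary probability, $u$ alone holds a packet. Let $u$ transmit and $v$ listen whenever permitted, while all others sleep. With positive probability, both then observe a transfer between them at step 2. If either one sleeps instead, the other never observes this.

Thus $u\to v$ and $v\to u$. By Lemma 1(b), $R_i$ contains the cluster of $i$. Assumption 3 therefore holds for every topology, and Theorem 2 applies with nothing added to the packets.

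## 6 Remarks and Further Issues

For a finite ergodic network with smooth policies and a shared seed, there are only two possibilities. Either no protocol follows the gradient flow for all private rewards, or it can be followed without messages at the order of accuracy available to a central controller.

Two issues remain. The first is efficiency. Random tables find signalling strategies by exhaustive trial, and (7) is a nonconvex problem, so our proof gives a very small $\epsilon_0$ and a very large $C$. It would be useful to obtain polynomial dependence on $n$ for locally interacting networks. The second is the shared seed. We do not know the corresponding condition or rate when all randomization is private.

## Appendix: Proofs

Below, $C$ denotes constants depending only on $n,N,M,p,L,s_*$, and $\epsilon$ is sufficiently small. We often use the fact that fixing all randomization over a finite horizon turns randomized strategies into pure ones.

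### A.1 Proof of Lemma 1

A *witness* for $j\to i$ consists of an initial law $\mu_\theta$, two pure profiles differing only at $j$, and an event in the views of $i$ whose probabilities under the two profiles differ by some $c>0$.

(a) Precede both profiles by $m$ steps of $\pi_\theta$. Choose $m$ so that the resulting law is within $c/4$ of $\mu_\theta$ from every initial state. For any initial law, the shifted event then has a probability gap of at least $c/2$. Some fixed value of the randomization in the first $m$ steps preserves this gap, and the resulting pure profiles differ only at $j$. Extending the horizon cannot decrease total variation. There are finitely many pairs $(j,i)$, so common $\ell_0$ and $\kappa$ exist.

(b) Let profiles $\phi,\phi'$ and an event $E$ witness $j\to l$ with gap $c_1$. Let $\psi,\psi'$ and $F$ witness $l\to i$ with gap $c_2$ and initial law $\mu_{\theta'}$.

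Start from the initial law of the first witness and play $\phi$ or $\phi'$. Then play $\pi_{\theta'}$ for $m$ steps. Finally play $\psi$ if $E$ occurred, and $\psi'$ otherwise. This is implementable because only $l$ needs to know whether $E$ occurred.

As $m\to\infty$, the state entering the last stage tends in law to $\mu_{\theta'}$, conditionally on any outcome of the first stage. The gap in the probability of $F$ therefore tends to $c_1c_2>0$. Fix a large $m$, and a value of the randomization for which the gap is nonzero. The two pure profiles differ only at $j$. ∎

### A.2 Proof of Theorem 1

Sufficiency is Theorem 2(a), proved below, with $\Theta$ the ball.

Suppose Assumption 3 fails. Then there are $j\notin R_i$, a point $\theta^0$, a coordinate $c$ of $\theta_i$ and a value $y$ such that $\partial_c\,\mu_\theta\{y_j=y\}\ne0$ at $\theta^0$. Consider the two rewards $r_j=\mathbf 1\{y_j=y\}$ and $r_j=\mathbf 1\{y_j\ne y\}$, with all other rewards zero. They give $\partial_c\lambda(\theta^0)=\pm\eta$ for some $\eta>0$. By continuity and (3), for small $T$ every solution of the respective ODE satisfies

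$$\pm\big(\bar\theta_c(T)-\theta^0_c\big)\ge\eta T/2.$$

Start from $\mu_{\theta^0}$ and fix all public and private variables of any protocol. The two rewards produce pure profiles that differ only at $j$. Since $j\notin R_i$, the views of $i$ have the same law in both cases, and so does $\theta^\epsilon_c(T)$. Hence, for every $\epsilon$, one of the two rewards gives $e_T\ge\min\{1,\eta T/2\}$ with probability at least $1/2$. ∎

### A.3 Delivery of reports

Put $\beta=p^{nM}$. For $\rho\in\mathcal T^n$ we have $\rho(\sigma)\ge\beta/|\Sigma|$. Thus $B_\rho^s\ge\beta^s\bar B^s$ entrywise, and every $A\in\mathcal A_s$ satisfies

$$\delta(B_\rho^s)\le1-\beta^s/2.\tag{9}$$

In particular, $V_A$ is well defined. Also, $P_\theta=\sum_\sigma\rho_\theta(\sigma)P_\sigma$ mixes geometrically, uniformly on $\Theta$.

**Lemma 2.** *Condition on any history at the start of an epoch with $\vartheta_m\in\Theta$. With probability at least $1-\epsilon^2$, every component $i$ accepts exactly the reports from $R_i$, and decodes them correctly.*

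*Proof.* A trial has at most $D=(n+1)\ell M^\ell$ table entries, and $D=o(\ln(1/\epsilon))$. So a record has at most $2^{n\ell}M^{D+\ell}=\epsilon^{-o(1)}$ possible values.

Fix a slot with sender $j$ and a listener $i\ne j$. Condition on the history before the slot, which determines whether $j$ is active. Let $h(v)$ be the mean of $S\mathbf 1\{Z=v\}$ when the prompted steps start from $\mu_{\vartheta_m}$. There are three cases.

- *The sender is inactive.* Then $S$ is independent of $Z$, so $h\equiv0$.
- *The sender is active and $j\notin R_i$.* Fix the flags, tables and private variables. The two signs give pure profiles differing only at $j$, and hence the same law for the views of $i$. Again $h\equiv0$.
- *The sender is active and $j\in R_i$.* By Lemma 1(a), there are two pure profiles, differing only at $j$, under which some sequence of views has probabilities differing by at least $\kappa M^{-\ell}$. Let $v$ consist of that sequence, all flags raised, and tables that implement the two profiles under the two signs. Such tables exist because every feasible action has a label. Then
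$$|h(v)|\ge\tfrac12p^{n\ell}M^{-D}\kappa M^{-\ell}=\epsilon^{o(1)}\ge2J^{-1/3}.$$

By (9) and the private steps that open each trial, the mean of $S\mathbf 1\{Z=v\}$ given the history before the trial is within $J^{-1/3}/4$ of $h(v)$. By Azuma's inequality, the sum in (6) is therefore within $\frac34J^{2/3}$ of $Jh(v)$, except with probability $2\exp(-J^{1/3}/32)$.

Take a union bound over the $\epsilon^{-o(1)}$ slots, listeners and values. With probability at least $1-\epsilon^2$, a slot fires exactly in the third case. ∎

### A.4 From short words to gradients

**Lemma 3.** *Let $A,\tilde A\in\mathcal A_s$, and suppose $|f_A(u)-f_{\tilde A}(u)|\le\zeta$ for all $|u|\le2s$. At every $\rho=(\rho^i_{\theta_i},\rho^{-i})\in\mathcal T^n$,*

$$\|\nabla_{\theta_i}(V_A-V_{\tilde A})\|\le e^{Cs^2}\zeta.$$

*Proof.* By (9), $B_\rho$ and $\tilde B_\rho$ each have a simple eigenvalue 1, and their other eigenvalues have modulus at most $1-\beta^s/(2s)$. Define

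$$q(z)=\sum_{d=0}^{2s-2}q_dz^d=\frac{\det(zI-B_\rho)}{z-1}\cdot\frac{\det(zI-\tilde B_\rho)}{z-1}.$$

Then $|q(1)|\ge(\beta^s/(2s))^{2s}\ge e^{-Cs^2}$.

The first factor is the characteristic polynomial of $B_\rho$ on the invariant subspace of vectors with stationary mean zero. By the Cayley–Hamilton theorem, $q(B_\rho)$ annihilates this subspace. Therefore $\nu\,q(B_\rho)g=q(1)V_A(\rho)$. The same holds for $\tilde A$. Subtracting gives

$$V_A(\rho)-V_{\tilde A}(\rho)=\frac1{q(1)}\sum_dq_d\Delta_d,\qquad\Delta_d=\sum_{u\in\Sigma^d}\rho(u)\big(f_A(u)-f_{\tilde A}(u)\big),\tag{10}$$

where $\rho(u)$ is the product of the weights of the letters of $u$. This identity holds whenever the matrices $\rho^l$ have positive entries, so we may differentiate it.

Let $\partial$ be the derivative in one coordinate of $\theta_i$. Assumption 2 gives $\sum_\sigma|\partial\rho(\sigma)|\le ML$. Hence $|\Delta_d|\le\zeta$ and $|\partial\Delta_d|\le dML\zeta$.

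By the permutation expansion, the coefficients of each determinant have absolute sum at most $s!\,2^s$. Their derivatives have absolute sum at most $sML\,s!\,2^s$. Division by $z-1$ replaces coefficients by partial sums, which costs at most a factor $s$. Thus $\sum_d(|q_d|+|\partial q_d|)\le e^{Cs^2}$. The quotient rule applied to (10) completes the proof. ∎

Take $\tilde A$ to be the one-state automaton with zero reward. The lemma then gives $\|\nabla\lambda\|\le C$ on $\Theta$. It also gives

$$\|\chi_m\|\le Ce^{C\ell^2}=\epsilon^{-o(1)}\qquad\text{whenever }\vartheta_m\in\Theta,\tag{11}$$

whatever reports were decoded. Differentiating (10) twice in $\rho$ shows that, for $A\in\mathcal A_{s_*}$, the second derivatives of $V_A$ on $\mathcal T^n$ are bounded by $C$.

**Lemma 4.** *Let $\tau$ be the first epoch with $\vartheta_m\notin\Theta$. Then*

$$\mathbb E\big[\|\chi_m-\nabla\lambda(\vartheta_m)\|^2\,\mathbf 1\{m<\tau\}\big]\le C/k_m.$$

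*Proof.* Fix $i$ and $m$, and write $k=k_m$. Note that $k\le HQ\le1/\epsilon$.

Let $g=\frac1n\sum_{j\in R_i}r_j$, regarded as a function on $X$. Let $\nu$ be the empirical law of $x(t)$ over the $k$ starting times. The automaton $A_*=(\nu,(P_\sigma),g)$ is random, but it always lies in $\mathcal A_{s_*}$, and $V_{A_*}$ does not depend on $\nu$.

*Step 1: the statistics.* Let $f=\frac1n\sum_{j\in R_i}\hat f_j$, before rounding. For a word $u=\sigma_1\cdots\sigma_d$, write $P_u=P_{\sigma_1}\cdots P_{\sigma_d}$. For a starting time $t$ in an epoch before $\tau$, set

$$\xi_t=\alpha^{-d}\mathbf 1\{(z(t+1),\dots,z(t+d))=u\}\,g(x(t+d))-(P_ug)(x(t)).$$

Set $\xi_t=0$ at later starting times. On $\{m<\tau\}$ we have $f(u)-f_{A_*}(u)=k^{-1}\sum_t\xi_t$, which is zero if $d=0$.

For $d\ge1$, the variable $\xi_t$ is $\mathcal F_{t+d}$-measurable, is bounded by $\alpha^{-d}$, and has mean zero given $\mathcal F_t$. Splitting the times by their residue modulo $d$ gives $d$ martingales. Azuma's inequality then yields $\|\sum_t\xi_t\|_{L^4}\le Cd\alpha^{-d}\sqrt k$. So the variable

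$$W=1+\sqrt k\,\|f-f_{A_*}\|_*\,\mathbf 1\{m<\tau\}$$

satisfies

$$\|W\|_{L^4}\le1+C\sum_{d\ge1}2^{-d^2}|\Sigma|^d\,d\,\alpha^{-d}\le C.$$

*Step 2: the fit.* Suppose $m<\tau$ and the event of Lemma 2 occurs in epoch $m$. Rounding changes $f$ by at most $\epsilon\le k^{-1/2}$, so $\|\hat f-f_{A_*}\|_*\le W/\sqrt k$. Since $s_*\le\ell/2$, the automaton $A_*$ is a candidate in (7). Hence

$$\sqrt k\,\|\hat f-f_{\hat A}\|_*+2^{\hat s^3}\le W+2^{s_*^3}.$$

Put $s=\max\{\hat s,s_*\}$. Then $2^{s^3}\le CW$ and $\|f_{\hat A}-f_{A_*}\|_*\le CW/\sqrt k$. Since $2s\le\ell$, Lemma 3 applies with $\zeta=2^{4s^2}CW/\sqrt k$. The factor $e^{Cs^2}2^{4s^2}$ is at most a constant times $2^{s^3}$. Therefore

$$\|\nabla_{\theta_i}(V_{\hat A}-V_{A_*})\|\le CW^2/\sqrt k,\tag{12}$$

simultaneously for all choices of the other components' matrices in $\mathcal T$.

*Step 3: the missing reports.* Let $l\notin R_i$ and $j\in R_i$. By Lemma 1(b) and the definition of $R_i$, we have $l\not\to j$. Changing $\rho^l$ therefore leaves the law of the views of $j$ unchanged from a fixed initial law $\mu_\theta$. So it leaves the long-run reward of $j$ unchanged. It follows that $V_{A_*}$ does not depend on $\rho^l$, and substituting uniform matrices for these components causes no error.

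The remaining matrices are received with error at most $C\epsilon$. This changes $\nabla_{\theta_i}V_{A_*}$ by at most $C\epsilon$. At the true matrices, Assumption 3 gives

$$\nabla_{\theta_i}V_{A_*}=\frac1n\sum_{j\in R_i}\nabla_{\theta_i}\lambda_j=\nabla_{\theta_i}\lambda.$$

By (12), the event of Lemma 2 thus contributes at most $C\,\mathbb EW^4/k+C\epsilon^2\le C/k$ to the mean squared error. By (11), its complement contributes at most $\epsilon^{2-o(1)}\le1/k$. Sum over $i$. ∎

### A.5 Proof of Theorem 2

The epochs $m\le T/\gamma$ lie in at most $T+1$ clearing cycles. Since $\gamma Q\le2$ and $\gamma/H=3\epsilon$,

$$\gamma\sum_{m\le T/\gamma}k_m^{-1/2}\le2(T+1)\sqrt{6\epsilon},\qquad\gamma\sum_{m\le T/\gamma}k_m^{-1}\le3\epsilon(T+1)(1+\ln Q).\tag{13}$$

Let $\tau'\le\tau$ be the first epoch in which $\vartheta_m$ is outside the closed ball of radius $\sqrt T+1$ about $\theta^0$. Put $t'=\min\{T,\gamma\tau'\}$ and

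$$U=\sup_{t\le t'}\Big\|\theta^\epsilon(t)-\theta^0-\int_0^t\nabla\lambda(\theta^\epsilon(v))\,dv\Big\|.$$

Because $\theta^\epsilon(t)=\vartheta_{\lfloor t/\gamma\rfloor}$, the update (8) gives

$$U\le C\gamma+\gamma\sum_{m\le T/\gamma}\|\chi_m-\nabla\lambda(\vartheta_m)\|\,\mathbf 1\{m<\tau\}.$$

By Lemma 4, (13) and $\gamma\le6\sqrt\epsilon$, we obtain $\|U\|_{L^2}\le C(1+T)\sqrt\epsilon$.

(a) It suffices to show, deterministically, that $e_T\to0$ along any sequence of paths with $U\to0$. The integrals in the definition of $U$, stopped at $t'$, are uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which they converge uniformly and $t'$ converges. The limiting path solves (2) up to the limit of $t'$. By (3), it stays within $\sqrt T$ of $\theta^0$. Hence the paths eventually do not leave the ball by time $T$, so $t'=T$, and they converge uniformly to a solution.

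(b) By (3), the solution $\bar\theta$ stays in the ball, and it is therefore unique. Grönwall's inequality gives $\|\theta^\epsilon(t)-\bar\theta(t)\|\le e^{KT}U$ for $t\le t'$. If the path leaves the ball by time $T$, the left side exceeds 1 at $t'$. In either case $e_T\le e^{KT}U$.

(c) Let $\omega$ be the modulus of continuity of $\nabla\lambda$ on $\Theta$, and write $G_m=\nabla\lambda(\vartheta_m)$. Then

$$\begin{aligned}\lambda(\vartheta_{m+1})-\lambda(\vartheta_m)&\ge\gamma\langle G_m,\chi_m\rangle-\gamma\|\chi_m\|\,\omega(\gamma\|\chi_m\|)\\&\ge\tfrac\gamma2\Big(\|G_m\|^2-\|\chi_m-G_m\|^2-\omega(\gamma\|\chi_m\|)^2\Big).\end{aligned}$$

Sum over $m\le T'/\gamma$, use $0\le\lambda\le1$, take expectations, and divide by $T'$. By Lemma 4 and (13) with $T'$ in place of $T$, the middle term contributes $O(\epsilon\ln(1/\epsilon))$. The last term tends to zero uniformly, by (11). In the Lipschitz case its mean is at most $K^2\gamma^2\,\mathbb E\|\chi_m\|^2=O(\epsilon)$. ∎

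### A.6 Proof of Theorem 3

We use a two-point testing argument on a hidden chain with resets. Hu and Wager [7] use a related construction for off-policy evaluation.

Put $\eta=\sqrt{\epsilon d}/24$ and $c=2^d\eta$. The actions are $a=\pm1$, and $\pi_\theta(a)=\frac12+\frac a4\sin\theta$. The state consists of a hidden register of at most $d$ actions, initially empty, and a reward bit.

At each step, an independent fair coin determines whether the register is emptied. If it is not, the previous action is appended and the last $d$ entries are kept. In network $b\in\{0,1\}$, the reward bit has conditional mean

$$\tfrac12+b\,c\,\mathbf 1\{\text{the register is full}\}\cdot(\text{mean entry of the register}).$$

The view consists of the action and the reward bit. The stated constants follow directly, with the resets giving $\delta(P_\theta)\le1/2$.

A full register has stationary probability $2^{-d}$, so $\lambda(\theta)=\frac12+\frac{b\eta}2\sin\theta$. The flow stays at zero in network 0. In network 1 it satisfies $\bar\theta(1)\ge\eta/3$.

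Let $k_1=\lfloor1/\epsilon\rfloor+1$, and let $E$ be the event that $|\theta(k)|\le\eta/8$ for all $k\le k_1$. We have $e_1\ge\eta/8$ on $E^c$ in network 0, and on $E$ in network 1. Modify the protocol so that it switches permanently to $\theta=0$ instead of using a parameter outside $[-\eta/8,\eta/8]$. In each network, the probability of no switch equals the original probability of $E$. It remains to compare the laws $\mathbb P_0,\mathbb P_1$ of the modified protocol's random variables and rewards.

For $k\ge d$, the register is full exactly when none of the last $d$ coins caused a reset. Condition on the earlier coins and on the protocol's information just before reward $k$. The last $d$ coins affect at most $d$ rewards already seen, and each of these has likelihood in $[\frac12-c,\frac12+c]$. The posterior probability of a full register is therefore at most

$$2^{-d}\Big(\frac{1+2c}{1-2c}\Big)^d\le2^{1-d},$$

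since $cd\to0$ uniformly over the allowed $d$.

So in network 1, the conditional mean $p_k$ of reward $k$ satisfies

$$|p_k-\tfrac12|\le2\eta|A_k|/d,\qquad A_k=\sum_{l=1}^da(k-l).$$

For $k<d$ we have $p_k=1/2$. Apart from $a(0)$, each action has conditional mean at most $\eta$ in absolute value. Hence $\|A_k\|_{L^2}\le1+\sqrt d+d\eta\le3\sqrt d$.

In network 0 the rewards are independent fair bits. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\sum_{k\le k_1}\mathbb E_1(p_k-\tfrac12)^2\le\frac{144\,k_1\eta^2}{d}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The probabilities of $E^c$ in network 0 and of $E$ in network 1 therefore sum to at least $1/2$. One of them is at least $1/4$. ∎
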